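\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\Perr}{{\Pr}_{err}}
\begin{document}

\title{The Optimal Exponent of One-Step Storage Capacity for
Decorrelating Vector-Neuron Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The decorrelating parametrical neural network stores binary patterns by
mapping them one-to-one onto $n$ neurons with $q=2^r$ states. We find how
far its capacity can be raised when both the mapping and the learning
rule are free. The patterns are independent and uniform, the mapping is
fixed in advance, input bits are flipped with a fixed probability
$0<a<1/2$, and recognition takes one step. For $q\to\infty$,
$n=q^{\nu+o(1)}\to\infty$ and integer interconnections with $q^{o(1)}$
digits, we determine the optimal exponent of $q$ in the capacity for every
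$\nu\ge0$. At $\nu=0$ it equals $1+(1-2a)^2$, and there the upper bound
holds for arbitrary real interconnections. The optimum is approached by a
symmetric local rule and a mapping built on a covering code. We also find
the exact exponent for the original block mapping.
\end{abstract}

\section{Introduction}
A Hopfield network of $N$ binary neurons recalls about $N/(2\ln N)$ random
patterns without error \cite{McE}. Neurons with $q$ states raise this
number by a factor of roughly $q^2$. This happens in the Potts-glass
neural network (PGNN) \cite{Kan} and in the parametrical neural network
(PNN), which Kryzhanovsky, Litinskii and Mikaelian described in a common
vector formalism \cite{KLM}.

Their {\it decorrelating PNN} carries this gain over to binary data
(\cite{KLM}, Sec.~III-D; see also \cite{KLF},\cite{Lit}). A vector of
$N=nr$ bits is mapped one-to-one, without redundancy, onto $n$ neurons
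with $q=2^r$ states. The mapping used is the {\it block mapping}: each
neuron reads its own $r$ bits. If input bits are flipped with probability
$a$, the signal-to-noise estimate of the one-step capacity is, up to
powers of $r$ \cite{Lit},
\begin{equation}\label{hebb}
p_{Hebb}\sim nq^2(1-a)^{2r},\quad\mbox{provided } n(1-a)^r\ge2 .
\end{equation}
The proviso says that some blocks survive the noise intact. It forces $n$
to be exponential in $r$, so the capacity is only polynomial in $N$.

Two ingredients of this scheme can be changed, the Hebb rule and the
mapping. In this paper we optimize over both. Put $\rho=1-2a$,
\begin{equation}\label{dd}
\begin{aligned}
d_b(\tau)&=1+\tfrac1\tau\log_2\left(a^{1+\tau}+(1-a)^{1+\tau}\right),\\
d_*(\tau)&=\frac{\rho^2(1+\tau)}{1+\rho^2\tau},
\end{aligned}
\end{equation}
and define $\kappa_b$ and $\kappa_*$ from $d_b$ and $d_*$ by
\begin{equation}\label{kap}
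\kappa(\nu)=\inf_{0<\tau\le1}\left(d(\tau)+\nu/\tau\right).
\end{equation}
We show that for uniform random patterns and $n=q^{\nu+o(1)}\to\infty$,
the best exponent of $q$ in the one-step capacity is $1+\kappa_b(\nu)$ for
the block mapping. Over all one-to-one mappings fixed in advance it is
$1+\kappa_*(\nu)$. The upper bounds hold for every learning rule whose
interconnections are integers with $q^{o(1)}$ digits. At $\nu=0$ they hold
for all real interconnections.

Two consequences stand out. First, intact blocks are unnecessary: however
slowly $n$ grows, one can store $q^{1+\rho^2-\varepsilon}$ patterns.
Second, in this setting the law $p\sim nq^2$ cannot be restored. At any
fixed noise level, every mapping loses a factor of at least
$q^{(1-\rho^2)/(1+\rho^2)-o(1)}$.

Optimization over all interconnections goes back to Gardner \cite{Gar}
and, for Potts neurons, to Nadal and Rau \cite{NR}. Rigorous sharp
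thresholds for winner-take-all memories were obtained recently in
\cite{Bar},\cite{Gio}. These concern undistorted Gaussian inputs, where no
mapping has to be chosen.

Section II contains the upper bounds, and Section III the networks that
match them.

{\bf Note.} The closest earlier results belong to near-neighbor search.
Panigrahy, Talwar and Wieder \cite{PTW} introduced the combination of
hypercontractivity and cell sampling that we adapt in Sec.~II-C. The
exponent $\rho^2$ already occurs in the bounds for data structures that
read one memory cell, or two short cells \cite{PTW},\cite{ALRW}. The
general cell-probe bounds weaken as more cells are read, and the
list-of-points model of \cite{ALRW} does not include learned weights. Our
network reads $n\to\infty$ cells. We obtain exact exponents from two facts:
a one-to-one mapping makes the addresses independent, and a neuron adds
what it reads. The construction also borrows known ideas. Writing a
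pattern into a Hamming ball is due to Kanerva, and the exponent
$\kappa_b(0)$ appears in Chou's analysis of that memory \cite{Chou}.
Different radii for writing and reading are used in \cite{ALRW}. That
decoding a code can hash better than selecting bits was shown in
\cite{GMO}.

\section{Decorrelating network with arbitrary interconnections}

\subsection{Vector formalism}
Fix $0<a<1/2$ and $\nu\ge0$. Let $r\to\infty$, $q=2^r$,
$n=q^{\nu+o(1)}\to\infty$ and $N=nr$. Inequalities are meant for large
$r$, and $c$ denotes positive constants independent of $r$.

A {\it mapping} is a bijection
$$f=(f_1,\ldots,f_n):\{\pm1\}^N\to\{1,\ldots,q\}^n,$$
chosen before the patterns. The patterns $X^{(1)},\ldots,X^{(p)}$ are
independent and uniform in $\{\pm1\}^N$. An input $y$ puts neuron $j$ into
the state ${\bf e}_{f_j(y)}$, where ${\bf e}_1,\ldots,{\bf e}_q$ are the
basis vectors of ${\rm R}^q$. The local field at neuron $i$ is
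\begin{equation}\label{field}
{\bf h}_i(y)=\sum_{j=1}^n{\bf T}_{ij}{\bf e}_{f_j(y)} .
\end{equation}
Its $q$ coordinates are called {\it amplitudes}. The $(q\times q)$-matrices
${\bf T}_{ij}$ may depend on the patterns in any way. They need not be
symmetric, and ${\bf T}_{ii}\ne0$ is allowed. This covers PGNN, the
network PNN-2 of \cite{KLM} with $q/2$ frequencies and two phases, and any
vector thresholds.

The input is a uniformly chosen pattern $X^{(m)}$ with each bit flipped
independently with probability $a$. Neuron $i$ is {\it correct} if the
amplitude of the state $f_i(X^{(m)})$ is strictly the largest. (A rule that
breaks ties by a fixed order, or in favor of the current state, can be
built into ${\bf T}_{ii}$ after rescaling.) We write $\Perr$ for the
probability that some neuron is not correct. It is taken over the
patterns, $m$ and the noise.

We say that the interconnections have {\it subpolynomial word length} if
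their entries are integers of modulus at most $2^b$, for a given sequence
$b=q^{o(1)}$. The Hebb rule needs only $b=O(\log p)$.

\subsection{Spread of a distorted pattern}
Let $K_x$ be the law of a distorted copy of $x$, and let $KG(x)$ be the
mean of a function $G$ under $K_x$. Below $X$ is uniform and $Y$ is its
distorted copy. The pairs $(X,Y)$ and $(Y,X)$ have the same law. Since $f$
is a bijection, the states $f_j(Y)$ are independent and uniform. For a set
$J$ of neurons put $f_J=(f_j)_{j\in J}$ and
$$S_J(x)=\sum_u K_x(f_J=u)^{1+\tau},\qquad 0<\tau\le1 .$$

For the block mapping, direct summation gives
$S_J(x)=(a^{1+\tau}+(1-a)^{1+\tau})^{r|J|}$. For a general mapping we use
the Bonami--Beckner inequality \cite{OD},
$$\|KG\|_{1+\tau}\le\|G\|_{1+\rho^2\tau},$$
where the norms refer to the uniform measure. Apply it to the indicators
of the $q^{|J|}$ sets $\{f_J=u\}$, each of measure $q^{-|J|}$. This gives
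$E\,S_J(X)\le q^{|J|}q^{-|J|(1+\tau)/(1+\rho^2\tau)}$. In both cases
\begin{equation}\label{spread}
E\,S_J(X)\le q^{-\tau(1-d)|J|}\quad\mbox{for all }J,
\end{equation}
where $d=d_*(\tau)$ in general and $d=d_b(\tau)$ for the block mapping.
Note that $0<d<1$.

For the rest of this Section let $\kappa$ be the corresponding function
(\ref{kap}), and suppose that
\begin{equation}\label{over}
p\ge q^{1+\kappa(\nu)+\varepsilon}
\end{equation}
with $\varepsilon>0$ fixed. Choose constants $\tau$ and $\sigma$ with
$d+\nu/\tau<\sigma<\kappa(\nu)+\varepsilon$. Put $s=q^\sigma$ and $k=p/q$.
Then
\begin{equation}\label{slack}
n(q^d/s)^\tau\le q^{-c},\qquad k\ge sq^c .
\end{equation}

\subsection{Storage capacity for $\nu=0$}
Here the interconnections are arbitrary real numbers, and we can take
$\sigma<1$. We show that about $s$ columns of each matrix would suffice to
reproduce many patterns, and that they hold too little information for
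this.

Keep each pair (neuron, state) independently with probability
$\lambda=s/q$. Call an input $y$ {\it kept} if all the pairs $(j,f_j(y))$
are kept. With $x=X^{(m)}$, put
$$Z=\lambda^{-n}K_x(y\mbox{ is kept and all neurons are correct}).$$
Then $EZ=1-\Perr$, and $Z\le Z'=\lambda^{-n}K_x(y\mbox{ is kept})$. Fix
$x$, and group the inputs $y'$ by the set $J$ of neurons on which they
agree with $y$. This gives
$$E(Z'\mid y\mbox{ is kept})\le\sum_J\lambda^{-|J|}K_x(f_J=f_J(y)).$$
The function $z^\tau$ is concave and subadditive, so
\begin{align*}
E\,Z'^{\,1+\tau}&=\sum_yK_x(y)\,E(Z'^{\,\tau}\mid y\mbox{ is kept})\\
&\le\sum_J\lambda^{-\tau|J|}S_J(x).
\end{align*}
By (\ref{spread}) and (\ref{slack}), the average of this over $x$ is at
most $(1+(q^d/s)^\tau)^n\le2$. H\"older's inequality now gives
\begin{equation}\label{pz}
(1-\Perr)^{1+\tau}\le2\,\Prob\{Z>0\}^\tau .
\end{equation}

With probability tending to one, every neuron has at most $2s$ kept
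states. Fix such a choice, fix $\eta>0$, and put $M=\lceil\eta p\rceil$.
There are at most $(2s)^{nM}$ sequences of $M$ kept inputs. On one such
sequence, the responses of a neuron are determined by the signs of at most
$Mq^2$ linear forms in at most $2nsq$ matrix entries. Any $L$ linear forms
in $D$ variables have at most $\sum_{j\le D}2^j\binom Lj\le(2L+1)^D$ sign
patterns. Hence all networks together produce at most
$(2s)^{nM}(3Mq^2)^{2n^2sq}$ sequences of $M$ outputs from kept inputs. The
probability that some $M$ of the patterns form such a sequence is at most
$$2^p\left[(2s/q)^M(3Mq^2)^{2nsq}\right]^n .$$
This tends to zero, because $2s/q\le q^{-c}$, $M\ge\eta sq^{1+c}$ and
$n=q^{o(1)}$. Thus $\Prob\{Z>0\}\le\eta+o(1)$ for every $\eta$. Together
with (\ref{pz}) this proves the first bound.

\begin{theorem}\label{real}
Let $\nu=0$ and $\varepsilon>0$. For every mapping and every rule with
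real interconnections, $\Perr\to1$ if $p\ge q^{1+\kappa_*(0)+\varepsilon}$.
For the block mapping the same holds with $\kappa_b(0)$ in place of
$\kappa_*(0)$.
\end{theorem}

\subsection{Products over neurons}
The count above pays for $s$ states of every neuron, which is too much by
a factor $n$ when $\nu>0$. We shall keep only $sq^{o(1)}$ states in the
whole network. To do so we pass from a sum over neurons to its complex
exponential, which is a product over neurons.

A {\it product} is a function $\Phi(y)=\prod_j\phi_j(f_j(y))$ with all
$|\phi_j(u)|=1$. It is {\it $V$-small} if its factors can be chosen so
that
$$\frac1q\sum_{j,u}|\phi_j(u)-1|^2\le V .$$
The first lemma says that, after averaging over the noise, small products
have short descriptions. It is a multilinear version of Maurey's sampling
argument \cite{Pis}.

\begin{lemma}\label{sparse}
There is a function $\Delta:\{\pm1\}^N\to[0,2]$ with
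$E\Delta(X)\le q^{-c}$ and the following property. For every $V\ge1$ and
every function $F$ with $|F|=1$, there is a set ${\cal N}(F,V)$ of at most
$(2nq)^{48sV}$ functions of modulus at most $1$, such that for each
$V$-small product $\Phi$ some $\Gamma$ in the convex hull of
${\cal N}(F,V)$ satisfies
$$|K(F\Phi)(x)-\Gamma(x)|\le\Delta(x)\quad\mbox{for all }x.$$
\end{lemma}

{\it Proof.} Round each $\phi_j(u)$ to the nearest root of unity of degree
$nq$. This changes $\Phi$ by at most $\pi/q$ and at most doubles
$|\phi_j(u)-1|$. From now on $\Phi$ is the rounded product. Write
$$\phi_j(u)=1+\xi_{ju},\qquad\lambda_{ju}=\min(1,s|\xi_{ju}|^2/q).$$
Keep the pairs $(j,u)$ independently with probabilities $\lambda_{ju}$.
Replace $\xi_{ju}$ by $\xi_{ju}/\lambda_{ju}$ if the pair is kept, and by
$0$ otherwise. Call the resulting function $\hat\Phi$.

This adds to $\phi_j(u)$ a term $\xi_{ju}\zeta_{ju}$, where the
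$\zeta_{ju}$ are independent, real and centered. We have $\zeta_{ju}=0$ if
$\lambda_{ju}$ is $0$ or $1$. Otherwise
$E|\zeta_{ju}|^{1+\tau}\le2\lambda_{ju}^{-\tau}$. Since $\tau\le1$ and
$|\xi_{ju}|\le2$, in all cases
\begin{equation}\label{mom}
E|\xi_{ju}\zeta_{ju}|^{1+\tau}\le4(q/s)^\tau .
\end{equation}
This bound does not depend on $\Phi$.

Expanding the product, we get
$$K(F\hat\Phi-F\Phi)(x)=\sum_{J\ne\emptyset}\sum_u
C_{J,u}\prod_{j\in J}\xi_{ju_j}\zeta_{ju_j},$$
where $|C_{J,u}|\le K_x(f_J=u)$. This is a multilinear polynomial in the
$\zeta_{ju}$. For a real number $z$ and a centered real variable $\zeta$
one has the inequality of von Bahr--Esseen type \cite{BE}
$$E|z+\zeta|^{1+\tau}\le|z|^{1+\tau}+2E|\zeta|^{1+\tau},$$
because the first-order Taylor remainder of $|\cdot|^{1+\tau}$ is at most
$2|\zeta|^{1+\tau}$. Apply it to one variable after another, and use
(\ref{mom}). The real and imaginary parts of the polynomial then each have
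absolute moment of order $1+\tau$ at most
$$W(x)=\sum_{J\ne\emptyset}\left(8(q/s)^\tau\right)^{|J|}S_J(x).$$
By (\ref{spread}) and (\ref{slack}),
$$EW(X)\le\left(1+8(q^d/s)^\tau\right)^n-1\le q^{-c}.$$

The expected number of kept pairs is at most $4sV$. By Chernoff's bound,
more than $24sV$ are kept with probability at most $2^{-24sV}\le1/q$. In
that case put $\hat\Gamma=0$. Otherwise let $\hat\Gamma(x)$ be the point of
the unit disc nearest to $K(F\hat\Phi)(x)$. This projection does not
increase the distance to $K(F\Phi)(x)$.

The function $\hat\Gamma$ is determined by at most $24sV$ triples (neuron,
state, root of unity). So it ranges over a set ${\cal N}(F,V)$ of the
stated size, which does not depend on $\Phi$. It remains to take
$\Gamma=E\hat\Gamma$ and $\Delta=\min(2,\,2W^{1/(1+\tau)}+5/q)$.
\hfill$\square$

Fix a neuron $i$. Let $P_l$ and $E_l$ refer to the law of $Y$ given
$f_i(X)=l$. Under $P_l$ the states $f_j(Y)$ may be dependent, but the
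density of $P_l$ with respect to the uniform measure is at most $q$. The
second lemma uses only this.

\begin{lemma}\label{centers}
Fix $l$ and a function $F_0$ with $|F_0|=1$. Let ${\cal F}$ be the set of
functions $F=F_0\Psi$, where $\Psi$ is a product, with $|E_lF|\ge1/2$.
There are at most $8q$ centers $F'\in{\cal F}$ such that every
$F\in{\cal F}$ equals, up to a constant factor of modulus one, a center
times a $(2\ln8q)$-small product.
\end{lemma}

{\it Proof.} Suppose that $F_1,\ldots,F_L\in{\cal F}$ have pairwise inner
products of modulus at most $1/(8q)$ under the uniform measure. Rotate
them so that $E_lF_j\ge1/2$. Then
$$L^2/4\le E_l\Big|\sum_jF_j\Big|^2\le
qE\Big|\sum_jF_j\Big|^2\le qL+L^2/8,$$
so $L\le8q$. Take a maximal such family as the centers.

For each $F\in{\cal F}$ some center satisfies
$|E\,F\overline{F'}|>1/(8q)$. Up to a constant factor,
$F\overline{F'}=\prod_j\phi_j(f_j)$ with all $E\phi_j\ge0$. By independence
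of the $f_j(Y)$ we have $\prod_jE\phi_j>1/(8q)$. Therefore
$$\sum_jE|\phi_j-1|^2=2\sum_j(1-E\phi_j)\le2\ln8q.\eqno\square$$

\subsection{Storage capacity for any $\nu$}
Now let the word length be subpolynomial. We show that neuron $i$ errs with
probability bounded away from zero. Denote its amplitudes by $h_l(y)$.

The patterns with $f_i(X^{(\mu)})=l$ form the {\it class} $l$. Let
$\hat P_l$ and $\hat E_l$ refer to a distorted copy of a random member of
this class. With probability tending to one, all classes have at least
$k/2$ members. We condition on such values of the $f_i(X^{(\mu)})$. The
patterns remain independent, each uniform on its own set $\{f_i=l\}$.

{\it 1) A reference level.} Fix $d'$ with $d<d'<\min(1,\sigma-\nu)$. For
given interconnections, draw $M=\lceil q^{d'}\rceil$ independent uniform
states. Call their set $R$, and put
$$\theta(y)=\max_{l\in R}h_l(y).$$
For every $y$, the expected number of $l$ with $h_l(y)>\theta(y)$ is at
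most $q/M$. Fix $R$ for which this holds on average over $y$. Apply
H\"older's inequality, and then (\ref{spread}) with $J=\{i\}$ and with $X$
and $Y$ exchanged:
\begin{align}
\frac1q\sum_lP_l(h_l>\theta)
&=E\sum_{l:\,h_l(Y)>\theta(Y)}K_Y(f_i=l)\notag\\
&\le(q^d/M)^{\tau/(1+\tau)}\to0.\label{ref}
\end{align}
So a fresh pattern rarely lifts its amplitude above $\theta$. For
$l\notin R$, a stored pattern must do so if the neuron is to be correct.

The function $\theta$ is specified by $Mnq$ matrix entries. Since
$d'+\nu<\sigma$, it belongs to a set $\Theta$ of size at most $e^{sq}$
that does not depend on the patterns.

{\it 2) Test functions.} Put $Q=3nq2^b$, $\eta=(\ln Q)^{-2}=q^{-o(1)}$ and
$V=2\cdot300^2\ln8q$. Let $\Omega$ be the set of multiples of $Q^{-2}$ in
$[-1,1]$.

Fix $\theta\in\Theta$ and $l$. For every $\omega\in\Omega$ apply
Lemma~\ref{centers} with $F_0=e^{\imath\omega\theta}$, and for every center
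$F'$ take the set ${\cal N}((F')^{300},V)$. These sets, together with
$\Delta$, give at most $\exp(sq^{o(1)})$ functions, none of which depends
on the patterns.

Call $l$ {\it bad for $\theta$} if, for one of these functions, the average
over the class $l$ differs from the average over $\{f_i=l\}$ by more than
$\eta$. By Hoeffding's inequality and (\ref{slack}), this has probability
at most
$$\exp\left(sq^{o(1)}-c\eta^2k\right)\le e^{-8s}.$$
The classes are independent. So the probability that some $\theta\in\Theta$
has at least $q/4$ bad states is at most $e^{sq}2^qe^{-2sq}\to0$. From now
on we assume that no $\theta$ does.

Take any admissible interconnections, with $R$ and $\theta$ from step 1).
By (\ref{ref}), Lemma~\ref{sparse} and Markov's inequality, at least $q/2$
states $l$ lie outside $R$, are not bad for $\theta$, and satisfy
$$P_l(h_l>\theta)\le0.01,\qquad E(\Delta(X)\mid f_i(X)=l)\le\eta .$$
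Fix such an $l$. The average of $\Delta$ over the class $l$ is at most
$2\eta$. The $300$th power of a $(2\ln8q)$-small product is $V$-small.
Hence the two lemmas give, for every $\omega\in\Omega$, every product
$\Psi$ and $F=e^{\imath\omega\theta}\Psi$,
\begin{equation}\label{transfer}
|E_lF|\ge\tfrac12\ \Longrightarrow\
|\hat E_lF^{300}-E_lF^{300}|\le4\eta .
\end{equation}

{\it 3) Choice of scale.} Put $g=\theta+1-h_l$. This function takes
integer values, $|g|\le Q$, and the neuron errs on the class $l$ whenever
$g\ge1$. Let $w$ be the largest integer with $P_l(g\ge w)\ge0.1$. Then
$1\le w\le Q$ and $P_l(1\le g\le w)\ge0.89$. So for $|\omega|\le1/w$,
$$|E_le^{\imath\omega g}|\ge0.89\cos\tfrac12-0.11>\tfrac12 .$$
By (\ref{field}), $e^{\imath\omega g}$ is $e^{\imath\omega\theta}$ times a
product.

Now let $|\omega|\le300/w$. Round $\omega/300$ toward zero to a point of
$\Omega$, and apply (\ref{transfer}) at that point. We obtain
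\begin{equation}\label{char}
|\hat E_le^{\imath\omega g}-E_le^{\imath\omega g}|\le4\eta+600/Q .
\end{equation}

{\it 4) The probability of error.} Let $\chi$ be the convolution of the
indicator of $[w/2,2Q]$ with the Fej\'er density
$(1-\cos\omega_0z)/(\pi\omega_0z^2)$, where $\omega_0=300/w$. This density
has mass at most $8/(300\pi)<0.01$ outside $[-w/2,w/2]$. Hence
$0\le\chi\le1$, $\chi\le0.01$ on $(-\infty,0]$, and $\chi\ge0.99$ on
$[w,Q]$. Moreover,
$$\chi(z)=\int_{-\omega_0}^{\omega_0}\tilde\chi(\omega)
e^{\imath\omega z}d\omega,\quad
|\tilde\chi(\omega)|\le\min(Q,1/|\omega|),$$
so $\int|\tilde\chi|=O(\ln Q)$. By (\ref{char}),
$\hat E_l\chi(g)=E_l\chi(g)+o(1)$, uniformly in the states considered.
Consequently
$$\hat P_l(g\ge1)\ge\hat E_l\chi(g)-0.01\ge0.089-o(1)\ge0.08 .$$
These classes contain at least $(q/2)(k/2)=p/4$ patterns. We have proved
the second bound.

\begin{theorem}\label{main}
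Let $\nu\ge0$ and $\varepsilon>0$, and let the interconnections have
subpolynomial word length. For every mapping and every learning rule, if
$p\ge q^{1+\kappa_*(\nu)+\varepsilon}$, then each neuron errs with
probability at least $1/50-o(1)$. For the block mapping the same holds
with $\kappa_b$ in place of $\kappa_*$.
\end{theorem}

\section{List PNN}
We now build networks that match these bounds. A pattern is written into
a list of states that its distorted copies are likely to visit. We call
this architecture {\it the list PNN}.

\subsection{Vector formalism for the list PNN}
Fix an integer $t$. Divide the neurons into $\lfloor n/t\rfloor$ groups of
size $t$, each encoding its own $tr$ bits one-to-one. One neuron in each
group is called the {\it leader}. Any remaining neuron reads its own $r$
bits and forms a group without a leader.

Each neuron $j$ has a list $\Lambda_j(x)\subset\{1,\ldots,q\}$. The list
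contains $f_j(x)$ and depends only on the bits of the group. For
non-leaders, $\Lambda_j(x)=\{f_j(x)\}$. We require that
$\alpha_j=\Prob\{u\in\Lambda_j(X)\}$ does not depend on $u$, and that for
the leaders
\begin{equation}\label{ab}
\begin{aligned}
\alpha_j\le\alpha&=q^{-A+o(1)},\\
\Prob\{f_j(Y)\in\Lambda_j(X)\}\ge\beta&=q^{-B+o(1)},
\end{aligned}
\end{equation}
with constants $A>B\ge0$. Then $1/q\le\alpha_j\le\alpha$ for all $j$. With
${\bf e}=\sum_u{\bf e}_u$, put
$${\bf x}_j^{(\mu)}={\bf e}_{f_j(X^{(\mu)})}-\frac{\bf e}q,\qquad
{\bf v}_j^{(\mu)}=\sum_{u\in\Lambda_j(X^{(\mu)})}{\bf e}_u-\alpha_j{\bf e}.$$
Within a group let ${\bf T}_{ij}=0$. For different groups let
\begin{equation}\label{rule}
{\bf T}_{ij}=\sum_{\mu=1}^p\left({\bf x}_i^{(\mu)}{{\bf v}_j^{(\mu)}}^+
+{\bf v}_i^{(\mu)}{{\bf x}_j^{(\mu)}}^+\right),
\end{equation}
where $^+$ denotes transposition. This rule is local and additive. It
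satisfies ${\bf T}_{ji}={\bf T}_{ij}^+$, so the network has the usual
energy function. With one-element lists it is twice the PGNN rule. After
multiplication by $q^{t+1}$ its entries are integers with $O(r+\log p)$
digits.

\subsection{Useful signal and internal noise}
Suppose that either $B<\nu$, or $\nu=B=0$ and $\beta\to1$. Let
\begin{equation}\label{load}
p\le q^{1+\kappa},\qquad 0<\kappa<\nu+A-2B,
\end{equation}
with $\kappa$ a constant. We show that $\Perr\to0$.

Let $Y$ be the distorted copy of $X^{(m)}$, and let $L$ be the number of
leaders with $f_j(Y)\in\Lambda_j(X^{(m)})$. The groups are independent and
$n\beta\to\infty$, so $L\ge(1-o(1))n\beta/t$ with probability tending to
one.

The term $\mu=m$ of (\ref{rule}) contributes
$\xi_1{\bf x}_i^{(m)}+\xi_2{\bf v}_i^{(m)}$ to the field ${\bf h}_i$,
where $\xi_1\ge L-1-n\alpha$ and $\xi_2\ge-n\alpha$. The correct
coordinate of ${\bf x}_i^{(m)}$ exceeds every other one by $1$. The correct
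coordinate of ${\bf v}_i^{(m)}$ exceeds every other one by $0$ or $1$. So
at all neurons the {\it useful signal} favors the correct state by at least
\begin{equation}\label{signal}
L-1-2n\alpha\ge n\beta/(2t).
\end{equation}

The other patterns are independent of $Y$, which we now fix. The {\it
internal noise} in a given amplitude of neuron $i$ consists of two sums,
one for each term of (\ref{rule}). Each has the form
$$\sum_{\mu\ne m}\ \sum_G\zeta^{(\mu)}\eta_G^{(\mu)},$$
where $G$ runs over the groups not containing $i$. Here $\zeta^{(\mu)}$ is
a centered indicator, $\eta_G^{(\mu)}$ is a sum of at most $t$ centered
indicators, and all these variables are independent. The indicators of the
first kind have probabilities at most $\pi_1$, and those of the second
kind at most $\pi_2$, where $(\pi_1,\pi_2)$ is $(1/q,\alpha)$ or
$(\alpha,1/q)$.

By Chernoff's bound, $\sum_\mu(\zeta^{(\mu)})^2\le2q^{1+\kappa}\pi_1$
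except with probability $\exp(-q^\kappa/3)$. Condition on such values of
the $\zeta^{(\mu)}$. The summands are then independent, centered and
bounded by $t$. Their total variance is at most $v=2tn\alpha q^\kappa$. By
Bennett's inequality \cite{Ben}, the modulus of the sum exceeds
$U=n\beta/(10t)$ with probability at most
\begin{equation}\label{ben}
2\exp\left(-\frac U{2t}\ln\left(1+\frac{Ut}v\right)\right).
\end{equation}
If $B<\nu$, both $U$ and $U^2/v$ are at least $q^c$. If $\nu=B=0$, then
$U\to\infty$ and $U/v\ge q^c$. In both cases (\ref{ben}) decays faster than
any power of $q$. So, with probability tending to one, all $2nq$ sums are
at most $U$ in modulus. The noise then changes a difference of two
amplitudes by at most $4U$, which is less than (\ref{signal}). Hence
$\Perr\to0$.

For an undistorted input we always have $L=\lfloor n/t\rfloor$. A union
bound over $m$ then shows that, with probability tending to one, all the
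patterns are fixed points.

\subsection{Two mappings}
Let $H$ be the binary entropy and $D(\cdot\|\cdot)$ the binary relative
entropy, both in bits.

\subsubsection{The block mapping}
Take $t=1$, and let $\Lambda_j(x)$ be the Hamming ball of radius
$\delta r$ around the $j$th block, $0<\delta<1/2$. The standard binomial
estimates give $A=1-H(\delta)$. They give $B=D(\delta\|a)$ if $\delta<a$,
and $\beta\to1$ if $\delta>a$.

\subsubsection{The code mapping}
Take $t$ large, and let $\ell=tr$ be the number of bits in a group. Define
$\gamma>0$ by $H(\frac{1-\gamma}2)=\frac t{t+1}$. Then $t\gamma^2\to2\ln2$
as $t\to\infty$. Regard $\{\pm1\}^\ell$ as a group under coordinatewise
multiplication. Say that a word $u$ {\it covers} $y$ if their scalar
product satisfies $(u,y)\ge\gamma\ell$.

Some subgroup ${\cal C}$ of order $q$ covers all words. We recall the
classical argument \cite{Coh}. The trivial subgroup covers a fraction
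$2^{-\ell/(t+1)-o(\ell)}$ of the words. Adjoining a random generator
squares the uncovered fraction on average. After $r$ suitable choices this
fraction is at most $\exp(-2^{r/(t+1)-o(r)})<2^{-\ell}$, so it is zero. If
the resulting subgroup has order less than $q$, enlarge it.

In each coset of ${\cal C}$ fix a representative whose coordinates sum to
at least $\gamma\ell$. Every word $y$ is uniquely the product of a
representative and a codeword $u(y)\in{\cal C}$, and $u(y)$ covers $y$. Let
the state of the leader be $u(y)$. Let the other $t-1$ neurons number the
$q^{t-1}$ cosets. This mapping is one-to-one and has no redundancy. For
$0<z\le1$ give the leader the list
$$\Lambda(x)=\{u\in{\cal C}:\ (u,x)\ge z\gamma\ell\}.$$
It contains $u(x)$. The probability that $u\in\Lambda(X)$ is the same for
all $u$, and it is at most $\exp(-z^2\gamma^2\ell/2)$. So we can take
$A=z^2t\gamma^2/(2\ln2)$.

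To find $B$, condition on $Y$, so that $X$ is a distorted copy of $Y$. The
mean of $(u(Y),X)$ is at least $\rho\gamma\ell$. Hence $\beta\to1$ if
$z<\rho$.

For $z>\rho$ put $\eta=(z-\rho)\gamma/2$. Let $Y$ agree with $u(Y)$ in
$\ell_1$ places and disagree in $\ell_2$ places. Suppose that at most
$(a-\eta)\ell_1$ of the former and at least $(a+\eta)\ell_2$ of the latter
are flipped. Then
$$(u(Y),X)\ge\rho(\ell_1-\ell_2)+2\eta\ell\ge z\gamma\ell .$$
By the binomial estimates we can take $B=t\max_\pm D(a\pm\eta\|a)$. We have
$D(a\pm\eta\|a)\sim\eta^2/(2a(1-a)\ln2)$ and $4a(1-a)=1-\rho^2$. Therefore,
as $t\to\infty$,
\begin{equation}\label{lim}
A\to z^2,\qquad B\to\frac{(z-\rho)^2}{1-\rho^2}.
\end{equation}

\subsection{Storage capacity of the list PNN}
It remains to choose $\delta$ and $z$. For $0<\tau\le1$ put
$$\delta_\tau=\frac{a^{1+\tau}}{a^{1+\tau}+(1-a)^{1+\tau}},\qquad
z_\tau=\frac{\rho(1+\tau)}{1+\rho^2\tau}.$$
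Then $\delta_\tau<a$ and $\rho<z_\tau\le1$. Let $A_\tau$ and $B_\tau$ be the
corresponding exponents, using the limits (\ref{lim}) for the code mapping.
For both mappings $B_\tau$ is continuous and strictly increasing, and it
tends to $0$ as $\tau\to0$. Substitution into (\ref{dd}) gives
$$A_\tau-(1+1/\tau)B_\tau=d(\tau),\qquad \tau^2d'(\tau)=B_\tau,$$
with $d=d_b$ and $d=d_*$ respectively. In particular $A_\tau>B_\tau$.

Let $\nu>0$. By the second identity, the infimum (\ref{kap}) is attained at
$\tau_0=1$ if $B_1\le\nu$, and otherwise at the root of $B_{\tau_0}=\nu$.
For $\tau<\tau_0$ we have $B_\tau<\nu$. As $\tau$ increases to $\tau_0$,
$$\nu+A_\tau-2B_\tau\to d(\tau_0)+\nu/\tau_0=\kappa(\nu).$$
The conditions of Sec.~III-B are strict inequalities, so they still hold
for a large fixed $t$.

Let $\nu=0$. Since $d$ is increasing, $\kappa_b(0)=1-H(a)$ and
$\kappa_*(0)=\rho^2$. We approach these values in (\ref{load}) by taking
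$\delta$ slightly above $a$, or $z$ slightly below $\rho$ with $t$ large.
This completes the proof of the following statement.

\begin{theorem}\label{constr}
Let $\nu\ge0$ and $\varepsilon>0$. There are a mapping and lists such that
the rule (\ref{rule}) gives $\Perr\to0$ whenever
$p\le q^{1+\kappa_*(\nu)-\varepsilon}$. The block mapping does the same for
$p\le q^{1+\kappa_b(\nu)-\varepsilon}$. In both networks the
interconnections are symmetric and can be scaled to integers with $O(r)$
digits. With probability tending to one, all patterns are fixed points.
\end{theorem}

Thus the exponents in Theorems \ref{real} and \ref{main} are exact. Put
$\nu_*=\rho^2(1-\rho^2)/(1+\rho^2)^2$. The minimization above gives
$$\kappa_*(\nu)=\begin{cases}
\left(\rho+\sqrt{\nu(1-\rho^2)}\right)^2-\nu,&\nu\le\nu_*,\\[1mm]
\nu+2\rho^2/(1+\rho^2),&\nu\ge\nu_*.\end{cases}$$

Let us compare this with (\ref{hebb}), which requires
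$\nu\ge\nu_H=-\log_2(1-a)$. In that range $\tau_0=1$ for both mappings,
because $D(\delta_1\|a)\le\nu_H$ and $\nu_*\le a\le\nu_H$. The table gives
the exponent of $q$ in $p/n$.

\begin{center}\small
\begin{tabular}{lccc}
\hline
 & exponent & $a=0.1$ & $a=0.3$\\
\hline
\multicolumn{4}{l}{\it Many neurons, $\nu>\nu_H$}\\
Estimate (\ref{hebb}) & $2+2\log_2(1-a)$ & 1.696 & 0.971\\
Block, best rule & $1+\log_2(1+\rho^2)$ & 1.714 & 1.214\\
Best mapping & $1+2\rho^2/(1+\rho^2)$ & 1.780 & 1.276\\
\hline
\multicolumn{4}{l}{\it Few neurons, $\nu=0$}\\
Block, best rule & $2-H(a)$ & 1.531 & 1.119\\
Best mapping & $1+\rho^2$ & 1.640 & 1.160\\
\hline
\end{tabular}
\end{center}

The largest change occurs for $\nu<\nu_H$. There, with probability tending
to one, no block survives intact, and the original network receives no
useful signal. The list PNN still stores $q^{1+\rho^2-\varepsilon}$
patterns. Since $n$ may grow as slowly as we wish, this number can be as
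close to exponential in $N$ as we wish.

\section{Conclusions}
For one-step recognition of uniform random patterns, and within the stated
word length, the optimal capacity exponent of the decorrelating
architecture is now known for every polynomial growth rate of the number
of neurons. It is enough to replace the blocks by a covering code and the
single states in the Hebb rule by lists. No nonlocal or iterative learning
gives a larger exponent.

Our upper bounds do not cover recognition in several steps, redundant
mappings, or mappings adapted to the patterns. For $\nu>0$ we have not
removed the restriction on word length. Correlated patterns, for which the
decorrelating PNN was designed, also remain open. A memory meant for all
well-separated pattern sets must store random ones, so it obeys our bounds,
but we have analyzed the list PNN only for uniform patterns.

\end{document}
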